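\documentclass[10pt, conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}

\title{The Zero-Error Capacity of Byzantine Symmetric Private Information Retrieval: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit symmetric private information retrieval (SPIR) of one of $K$ messages from $N$ servers, of which $B$ are Byzantine and may pool everything they hold. Retrieval takes one round and has zero error, any $B$ servers learn nothing about the messages or the requested index, and no attack may reveal anything about the other messages to the user. Nomeir, Aytekin and Ulukus showed that, for $N>4B$, the capacity tends to $1-\frac{4B}{N}$ as $K\to\infty$. We give a short, self-contained proof, which shows that this is already the capacity for every $K\geq 2$. The converse consists of two explicit attacks and one line of entropy inequalities, and it invokes no earlier capacity theorem. Symmetric privacy of the scheme follows for all attacks at once, because a server's mask is determined by its storage, its query and its truthful answer.
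\end{abstract}

\section{Introduction}
Private information retrieval (PIR), due to \cite{chor}, lets a user download one of $K$ messages from $N$ servers while hiding which one it is. With replicated storage and no collusion, the capacity is $(1+\frac1N+\ldots+\frac{1}{N^{K-1}})^{-1}$ \cite{c_pir}. Symmetric PIR (SPIR) \cite{gikm} also hides the remaining messages from the user, and has capacity $1-\frac1N$ for all $K\geq2$ \cite{c_spir}. When the messages are hidden from any $X$ servers and the index from any $T$ servers, with $X+T<N$, the PIR capacity tends to $1-\frac{X+T}{N}$ as $K\to\infty$. This limit is attained by cross subspace alignment (CSA) \cite{csa}.

The zero-error capacity of $T$-private PIR with $B$ Byzantine servers was determined in \cite{byzantine_tpir}. Its symmetric counterpart is $1-\frac{2B+T}{N}$ for $K\geq2$ and $N>2B+T$ \cite{wang_skoglund}; see \cite{tajeddine} for coded storage. These models do not stop a Byzantine server from disclosing what it stores to the user. Nomeir, Aytekin and Ulukus \cite{source} introduced a model that does, and found its asymptotic capacity to be $1-\frac{4B}{N}$. Theirs is the only proof we know. Its converse symmetrizes the scheme, removes $2B$ servers as in \cite{byzantine_tpir}, and then appeals to the asymptotic capacity theorem of \cite{csa}. Its achievability part takes a decoder from earlier work, expands the interference terms coefficient by coefficient, and treats four kinds of Byzantine answers before combining them.

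In this paper, we prove the theorem of \cite{source} using only polynomial interpolation and the basic properties of entropy. Two observations replace the steps above. First, $B$ Byzantine servers can answer queries meant for another message, while $B$ honest servers may receive such queries by chance. Symmetric privacy then forces any $2B$ answers to be independent of the desired message, as soon as $K\geq2$. Second, in the scheme, the Byzantine masks can be computed from the truthful answers, the queries and the Byzantine storage. Hence, the masks need no analysis of their own, and the interference never has to be expanded.

The other ingredients are known. The scheme is that of \cite{source} up to non-zero scalar factors. It combines Shamir sharing \cite{shamir} with CSA \cite{csa,jia_jafar}, and we write it in the interpolation form of Zhu, Yan and Tang \cite{zhu}. The second attack in our converse is the Singleton-type argument of \cite{byzantine_tpir}. Viewing SPIR answers as a ramp secret sharing of the desired message is due to Song and Hayashi \cite{song_hayashi}, who treat replicated servers that do not lie. The addition of two collusion thresholds also occurs in distributed oblivious transfer \cite{nikov}. Our first attack is what raises the secrecy threshold of \cite{song_hayashi} from $B$ to $2B$ in the present model. No result of these papers is assumed below.

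\section{Problem Formulation}\label{model}
We use the model of \cite{source}. The messages $W_1,\ldots,W_K$ are independent and uniform on $\F^L$, where the finite field $\F$ and the length $L\geq1$ are chosen by the scheme. All random variables are discrete, and entropies are in base $|\F|$. Server $n\in[N]$ holds storage $S_n$ and a mask $Z_n$. We call $\Omega=(W_{[K]},S_{[N]},Z_{[N]})$ the \emph{state}.

To retrieve $W_\theta$, the user draws queries $Q^{[\theta]}=(Q_1^{[\theta]},\ldots,Q_N^{[\theta]})$ independently of the state. The \emph{truthful} answer of server $n$ is
\begin{align}
    A_n^{[\theta]}=\varphi_n(Q_n^{[\theta]},S_n,Z_n),
\end{align}
for a fixed function $\varphi_n$. In an \emph{attack}, a set $\cB$ of at most $B$ servers replaces its answers by arbitrary functions of $(S_\cB,Z_\cB,Q_\cB^{[\theta]},\gamma)$, where the randomness $\gamma$ is independent of the state and the queries. The user receives $A^{[\theta]}=(A_1^{[\theta]},\ldots,A_N^{[\theta]})$.

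A scheme must meet four requirements, for every $\theta$ and every attack. The first is \emph{security},
\begin{align}\label{security}
    I(A_\cB^{[\theta]};W_{[K]})=I(S_\cB;W_{[K]})=0.
\end{align}
The second is \emph{user privacy}: for all $\cT\subset[N]$ with $|\cT|\leq B$,
\begin{align}\label{user_privacy}
    \text{the law of } Q_\cT^{[\theta]} \text{ does not depend on } \theta.
\end{align}
The third is \emph{symmetric privacy},
\begin{align}\label{symmetric_privacy}
    I(W_{[K]\setminus\theta};A^{[\theta]},Q^{[\theta]})=0.
\end{align}
The last is \emph{decodability}: for a decoder $\psi$ that does not depend on the attack,
\begin{align}\label{decodability}
    W_\theta=\psi(\theta,Q^{[\theta]},A^{[\theta]}) \quad\text{with probability one}.
\end{align}

The rate is $R=L/\sum_{n=1}^N H(A_n^{[\theta]})$, evaluated on the truthful answers; our bounds on it hold for each $\theta$. The capacity $C_{BSPIR}(B,N,K)$ is the supremum of the rates of all schemes, and $C_{BSPIR}(B,N,\infty)$ is its limit in $K$.

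\begin{remark}
Where \cite{source} leaves a convention implicit, we follow \cite[Section~2]{byzantine_tpir}, on which its model and converse are based. In particular, there is one round and decoding has zero error. Allowing a vanishing error probability against an adversary with limited knowledge is a different problem \cite{eps_error}.
\end{remark}

\section{Main Result and Consequences}

\begin{theorem}\label{main_thm}
In the model of Section~\ref{model}, let $K\geq2$. If $N>4B$, then
\begin{align}
    C_{BSPIR}(B,N,K)=1-\frac{4B}{N},
\end{align}
and hence $C_{BSPIR}(B,N,\infty)=1-\frac{4B}{N}$. If $N\leq4B$, then no scheme exists.
\end{theorem}

The statement about the limit is \cite[Theorem~1]{source}. The same proof covers any collusion threshold.

\begin{corollary}\label{cor}
In the same model, require \eqref{user_privacy} for $|\cT|\leq T$ instead of $|\cT|\leq B$. For $K\geq2$ and $N>3B+T$, the capacity is $1-\frac{3B+T}{N}$, whether or not the Byzantine servers see each other's queries.
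\end{corollary}

Taking $T=1$ gives the value $1-\frac{3B+1}{N}$, stated for $K\to\infty$ in \cite[Lemma~1]{source}.

\section{Achievable Scheme}\label{scheme}
Let $L=N-4B\geq1$, and take distinct elements $f_1,\ldots,f_L,\alpha_1,\ldots,\alpha_N$ of a field with $|\F|\geq N+L$. Given the messages, draw the following polynomials, for $k\in[K]$ and $\ell\in[L]$, independently and uniformly subject to
\begin{align}
    \deg s_{k\ell}&\leq B, & s_{k\ell}(f_\ell)&=W_{k,\ell}, \label{storage}\\
    \deg r_{k\ell}&<L+B, & r_{k\ell}(f_j)&=\mathbf{1}\{k=\theta,\ \ell=j\}, \label{queries}\\
    \deg z&<N-2B, & z(f_j)&=0, \label{masking}
\end{align}
where $j$ runs over $[L]$. The owner of the messages draws $s_{k\ell}$ and $z$, and the user draws $r_{k\ell}$. Server $n$ gets their values at $\alpha_n$, i.e., $S_n=(s_{k\ell}(\alpha_n))_{k,\ell}$, $Q_n^{[\theta]}=(r_{k\ell}(\alpha_n))_{k,\ell}$ and $Z_n=z(\alpha_n)$. Its truthful answer is the single symbol
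\begin{align}\label{answer}
    S_n^tQ_n^{[\theta]}+Z_n=a(\alpha_n), \quad\text{where}\quad a=\sum_{k,\ell}s_{k\ell}\,r_{k\ell}+z.
\end{align}
By \eqref{storage}--\eqref{masking} and $L+2B=N-2B$,
\begin{align}\label{answer_polynomial}
    \deg a<N-2B, \qquad a(f_j)=W_{\theta,j},\quad j\in[L].
\end{align}

The polynomial $a$ agrees with at least $N-B$ of the received answers. Any polynomial of degree less than $N-2B$ that does so agrees with $a$ at $N-2B$ points, and therefore equals $a$. The user thus recovers $a$, and reads off $W_\theta$ from \eqref{answer_polynomial}. This gives \eqref{decodability} with $N$ downloaded symbols, so $R\geq\frac LN=1-\frac{4B}{N}$. Requirements \eqref{security}--\eqref{symmetric_privacy} are verified in Section~\ref{privacy}.

\section{Illustrative Example}
Take $N=5$, $B=1$, $L=1$ and $\F=\F_7$, with $f_1=0$ and $\alpha_n=n$. The polynomials are $s_k=W_k+U_kx$, $r_k=\mathbf{1}\{k=\theta\}+R_kx$ and $z=Z_1'x+Z_2'x^2$, where $U_k,R_k,Z'_1,Z'_2$ are independent and uniform. Then,
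\begin{align}
    a(x)=W_\theta&+\Big(U_\theta+\sum_kR_kW_k+Z_1'\Big)x \nonumber\\
    &+\Big(\sum_kR_kU_k+Z_2'\Big)x^2.
\end{align}
Five values determine this quadratic even if one is wrong. Its non-constant coefficients are padded by $Z_1'$ and $Z_2'$, and the storage $(W_k+U_k)_k$ of server $1$ is padded by the $U_k$. Server $1$ could also disclose its mask $Z_1'+Z_2'$. However, this equals $a(1)-\sum_k(W_k+U_k)r_k(1)$, which a user who has $a$ and that storage can already compute.

\section{Converse Proof}\label{converse}
Consider any scheme with $K\geq2$. Fix $\theta$ and a value $q$ of $Q^{[\theta]}$ of positive probability, and let
\begin{align}
    Y_n=\varphi_n(q_n,S_n,Z_n), \quad n\in[N],
\end{align}
be the truthful answers to $q$. They are functions of the state, whose law is unchanged by conditioning on the queries.

\begin{lemma}\label{two_attacks}
Partition $[N]$ into possibly empty sets $\cB_1,\cB_2,\cB_3,\cB_4,\cJ$ with $|\cB_i|\leq B$ for each $i$. Then,
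\begin{align}
    I(W_\theta;Y_{\cB_1\cup\cB_2})&=0, \label{hidden}\\
    H(W_\theta|Y_{\cB_1\cup\cB_2},Y_\cJ)&=0. \label{determined}
\end{align}
\end{lemma}

\begin{Proof}
For \eqref{hidden}, pick $\theta'\neq\theta$. By \eqref{user_privacy}, $Q^{[\theta']}$ takes, with positive probability, some value $q'$ with $q'_{\cB_2}=q_{\cB_2}$. Let the user request $W_{\theta'}$, and let each server $n\in\cB_1$ ignore its query and send $Y_n$. This is a valid attack, since $q_n$ is a constant. On the event $Q^{[\theta']}=q'$, the honest servers in $\cB_2$ send $Y_{\cB_2}$, so the user receives all of $Y_{\cB_1\cup\cB_2}$. As $W_\theta$ was not requested, \eqref{symmetric_privacy} gives
\begin{align}
    I(W_\theta;Y_{\cB_1\cup\cB_2})\leq I(W_\theta;A^{[\theta']}|Q^{[\theta']}=q')=0.
\end{align}

For \eqref{determined}, let $\omega,\omega'$ be states of positive probability whose answer vectors $y,y'$ to $q$ agree outside $\cB_3\cup\cB_4$. Let the user request $W_\theta$ and send $q$. The received word is the same in the following two cases: the state is $\omega$ and $\cB_3$ sends the constants $y'_{\cB_3}$; the state is $\omega'$ and $\cB_4$ sends the constants $y_{\cB_4}$. Each case has positive probability under its attack. By \eqref{decodability}, $W_\theta$ has the same value in $\omega$ and $\omega'$.
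\end{Proof}

Now let $\cJ$ consist of the $\max\{N-4B,0\}$ servers with the smallest $H(Y_n)$, and split the others into four sets of size at most $B$. By \eqref{hidden}, \eqref{determined} and the choice of $\cJ$, in this order,
\begin{align}\label{count}
    L=H(W_\theta|Y_{\cB_1\cup\cB_2})\leq\sum_{n\in\cJ}H(Y_n)\leq\frac{|\cJ|}{N}\sum_{n=1}^NH(Y_n).
\end{align}
If $N\leq4B$, this contradicts $L\geq1$. Otherwise, average \eqref{count} over $q$. The average of $H(Y_n)$ is $H(A_n^{[\theta]}|Q^{[\theta]})\leq H(A_n^{[\theta]})$, so
\begin{align}
    R\leq1-\frac{4B}{N}.
\end{align}
This completes the converse.

\begin{remark}
We used \eqref{symmetric_privacy} and not \eqref{security}, whereas the converse in \cite{source} does the opposite. Theorem~\ref{main_thm} does not need that variant, but it is also short. Let $1\leq B<\frac N4$ and $|\cB_i|=B$, let all answers be truthful, and put $V=(S_{\cB_1},Z_{\cB_1},Q^{[\theta]}_{\cB_2},A^{[\theta]}_{\cB_2})$. By \eqref{user_privacy}, neither the law of $(W_{[K]},V)$ nor $d_n=H(A_n^{[\theta]})$ depends on $\theta$. Since $(V,Q^{[\theta]})$ determines $A^{[\theta]}_{\cB_1\cup\cB_2}$, \eqref{determined} gives
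\begin{align}
    L-\sum_{n\in\cJ}d_n\leq I(W_\theta;V|Q^{[\theta]})=I(W_\theta;V).
\end{align}
The first three entries of $V$ are jointly independent of $W_{[K]}$, by \eqref{security} for the attack that sends $(S_{\cB_1},Z_{\cB_1})$. Thus, $\sum_\theta I(W_\theta;V)\leq I(W_{[K]};V)\leq\sum_{n\in\cB_2}d_n$. Averaging over $\theta$ and over the partitions yields $R\leq1-\frac{4B}{N}+\frac{B}{NK}$ without using \eqref{symmetric_privacy}.
\end{remark}

\section{Privacy and Security Proofs}\label{privacy}
The next lemma completes the proof of Theorem~\ref{main_thm}.

\begin{lemma}\label{privacy_lemma}
The scheme of Section~\ref{scheme} satisfies \eqref{security}, \eqref{user_privacy} and \eqref{symmetric_privacy} under every attack.
\end{lemma}

\begin{Proof}
Polynomials of degree less than $m+B$ correspond bijectively to their values at any $m+B$ distinct points. Hence, if such a polynomial is uniform subject to $m$ prescribed values, then its values at $B$ other points are jointly uniform, whatever was prescribed. With $m=L$, this shows that any $B$ queries are uniform for every $\theta$, which gives \eqref{user_privacy}. With $m=1$, it shows that $S_\cB$ is uniform given $W_{[K]}$. Since $(Z_\cB,Q^{[\theta]},\gamma)$ is independent of $(W_{[K]},S_\cB)$, \eqref{security} follows.

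For \eqref{symmetric_privacy}, condition on $W_{[K]}=w$, and let $\cP(w_\theta)$ be the set of polynomials satisfying \eqref{answer_polynomial}. It is a coset of the vector space $\cP(0)$, on which $z$ is uniform. Therefore, $a$ is uniform on $\cP(w_\theta)$ for every value of the polynomials $s_{k\ell}$ and $r_{k\ell}$. It follows that $a$, $S_\cB$, $Q^{[\theta]}$ and $\gamma$ are conditionally independent. The law of the first depends on $w$ only through $w_\theta$, and the laws of the other three do not depend on $w$. As the messages are independent,
\begin{align}\label{view}
    I(W_{[K]\setminus\theta};\,a,S_\cB,Q^{[\theta]},\gamma)=0.
\end{align}
The honest answers are values of $a$. By \eqref{answer}, the Byzantine masks are
\begin{align}
    Z_n=a(\alpha_n)-S_n^tQ_n^{[\theta]}, \quad n\in\cB.
\end{align}
Thus, under any attack, $(A^{[\theta]},Q^{[\theta]})$ is a function of $(a,S_\cB,Q^{[\theta]},\gamma)$, and \eqref{view} implies \eqref{symmetric_privacy}.
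\end{Proof}

\begin{Proof}[Proof of Corollary~\ref{cor}]
In the scheme, take $L=N-3B-T$ and $\deg r_{k\ell}<L+T$. Any $T$ queries are then uniform, \eqref{answer_polynomial} still holds, and the rest of the verification is unchanged. In the converse, take $|\cB_2|=T$ and $|\cJ|=N-3B-T$. This is allowed because $\cB_2$ never attacks and is the only set to which \eqref{user_privacy} is applied. The attacks in Lemma~\ref{two_attacks} ignore the received queries, so they do not require these to be shared.
\end{Proof}

\end{document}
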